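# A Constant-Factor Approximation for Rooted Stochastic Survivable Network Design with Parallel Edges

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study two-stage stochastic survivable network design with finitely many scenarios under three assumptions: all scenarios share a root, the second-stage costs of each scenario are a multiple of the first-stage costs, and an edge may be bought several times. Every scenario may ask for an arbitrary number of edge-disjoint paths from each vertex to the root. We prove that the undirected cut formulation of this problem has a constant integrality gap, and we round it in randomized polynomial time. The constant does not depend on the graph, the scenarios, the inflation factors or the requirements. The best bound we know from earlier methods is logarithmic in the largest requirement. Our proof is based on an exchange argument in which fractional paths are shortcut so that their capacity can be reused.

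## 1 Introduction

*Motivation.* In the standard model of telecommunication design, each vertex has a *connectivity type* that states how many edge-disjoint paths it needs [7]. Ljubić, Mutzel and Zey [15] study the situation in which part of the network has to be built before the types are known, and the rest is added later at a higher price. They call this the *two-stage stochastic survivable network design problem* (SSNDP). They give an undirected and two semi-directed cut formulations, and they suggest that such formulations may lead to approximation algorithms. In their experiments, which use a root common to all scenarios, the LP bounds are nearly exact.

Two special cases have a constant integrality gap. With one scenario, this is Jain's theorem [14]. With requirements at most one and proportional costs, it is a theorem of Gupta, Ravi and Sinha [12] for the rooted case. We ask whether the gap stays bounded when uncertainty and widely varying requirements occur together.

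*Previous work.* Goemans and Bertsimas [4] analyzed the deterministic problem with connectivity types and parallel edges. Their bound, like the primal-dual bounds of [1, 5], is logarithmic in the largest requirement $r_{\max}$, because different requirements are handled one after another. Jain [14] removed this loss by iterative rounding.

For proportional costs, constant factors are known for the stochastic Steiner tree problem [11, 12] and the stochastic Steiner forest problem [10]. If the second-stage costs depend arbitrarily on both the edge and the scenario, already the Steiner tree case is as hard as Label Cover [8].

For higher connectivity, Gupta, Krishnaswamy and Ravi [9] give an $O(r_{\max}\log^3 n)$-competitive online algorithm, with consequences for rent-or-buy and stochastic variants. They obtain constant factors on complete metric graphs when the requested pairs need the same connectivity $k$. The online algorithms of [3, 13] achieve polylogarithmic ratios, but deliver only a fraction of each requirement.

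With parallel edges, one can round the types to powers of two and apply [12] to each class separately. This gives the ratio $O(\log r_{\max})$, and we are not aware of a better one.

*Our Contribution.* We prove a constant integrality gap, and give a constant-factor approximation, for the SSNDP with a common root, proportional costs and parallel edges (Theorem 1). The types are arbitrary and may vary both within a scenario and between scenarios. Single-sink rent-or-buy survivable network design with non-uniform requirements and parallel edges is a special case. The result is theoretical: our constant is large and we have not optimized it.

We do not settle the full model of [15]. Our proof uses both the common root and the parallel edges, and it leaves open whether a constant is possible without either of them.

The difficulty is that one fractional edge can serve vertices of every type, while an integral solution bought for one type may be useless for the others. We process the types in decreasing order and maintain a packing of fractional paths, called *strands*. If many strands pass near a terminal, the terminal attaches to them. If few do, we shortcut those few and give the freed capacity to the terminal. A shortcut never changes the distance between the ends of a strand, and this bounds the cost of all shortcuts.

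Section 3 uses this idea to reduce all scenarios to requirements on balls around single vertices. Section 4 uses it again to round the first stage for all such balls at once. Our clusters are a discrete form of the moats of [1, 6], and the selection of disjoint balls is the usual filtering step [12, 16]. To our knowledge, the exchange argument is new.

## 2 ILP model

**Problem Definition.** We are given a connected undirected graph $G=(V,E)$ with $n$ vertices, rational costs $c_e\ge0$ and a root $v_r$. Scenario $k\in\mathcal K=\{1,\dots,K\}$ has a probability $p^k>0$, an inflation factor $\sigma^k>0$ and a type $r^k_v\in\mathbb N\cup\{0\}$ for each $v\ne v_r$. A copy of edge $e$ costs $c_e$ in the first stage and $\sigma^kc_e$ in scenario $k$. Any number of copies may be bought.

In every scenario $k$, the copies from the two stages together must contain $r^k_v$ edge-disjoint paths from each $v$ to $v_r$. The expected total cost is to be minimized. We call this the *rooted SSNDP with parallel edges*. It is the model of [15] with $r^k_{ij}=\min\{r^k_i,r^k_j\}$, where the root has the highest type, the costs are proportional, and every edge is available in $r_{\max}$ copies.

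### 2.1 Undirected model

Let $w_k=p^k\sigma^k$. For a vector $a$ on the edges, write $c(a)=\sum_ec_ea_e$. The LP relaxation of the undirected model of [15] becomes

$$(UD)\quad \min\ c(x)+\sum_{k\in\mathcal K}w_k\,c(y^k)$$

$$(x+y^k)(\delta(W))\ \ge\ \max_{v\in W}r^k_v\qquad\forall\,\emptyset\ne W\subseteq V\setminus\{v_r\},\ \forall k\in\mathcal K\tag{1}$$

$$x,y^1,\dots,y^K\ge0 .$$

It can be solved in polynomial time. Let $z^*$ be its optimal value.

**Theorem 1.** *For the rooted SSNDP with parallel edges and proportional costs, a randomized polynomial-time algorithm always returns a feasible solution, and its expected cost is at most $10^8z^*$. In particular, the integrality gap of $(UD)$ is bounded by an absolute constant.*

The bound carries over to every valid relaxation that is at least as strong as $(UD)$.

A vertex set $S$ is *$\lambda$-connected in $a$* if $a(\delta(W))\ge\lambda$ for all $W$ with $S\subseteq W\subseteq V\setminus\{v_r\}$. This holds trivially if $v_r\in S$. Otherwise it means that the capacities $a$ support a flow of value $\lambda$ from $S$ to $v_r$. We use Jain's theorem in the following form.

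**Lemma 1** ([14])**.** *Let $X\ge0$ be integral and $Y\ge0$, and suppose that each vertex $v$ is $r_v$-connected in $X+Y$, where $r_v$ is an integer. One can compute in polynomial time an integral $Y'\ge0$ with $c(Y')\le2c(Y)$ such that each $v$ is $r_v$-connected in $X+Y'$.*

For large multiplicities, first buy $\lfloor Y\rfloor$ and then apply [14] to the residual requirement.

### 2.2 Preprocessing

Assume $r_{\max}\ge1$. Contract the edges of cost zero, buying $r_{\max}$ copies of each, and scale the costs so that $c_e\ge1$.

We may also assume $w_k\le1$. Replacing a larger weight by $1$ does not increase $z^*$, and the recourse edges computed for that scenario can afterwards be bought in the first stage. Fix an optimal solution $(x,y^1,\dots,y^K)$. If any requirement remains after the contraction, then $z^*\ge\min_kw_k$. Otherwise there is nothing to prove.

Let $\eta$ be the largest power of two with $\eta\le\min\{1/4,\ z^*/(Knr_{\max})\}$. Let $\mathcal R$ consist of the powers of two from $\eta/2$ up to the first one that is at least $\sum_ec_e$.

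View each edge as a line segment of length $c_e$. For every original vertex $v$ and every $R\in\mathcal R$, subdivide the edges at all points at distance exactly $R$ from $v$. This adds polynomially many vertices. The parts of an edge inherit its values of $x$ and $y^k$, so (1) and the cost are preserved.

Until Section 5, $G=(V,E)$ denotes the subdivided graph and $V_0$ the set of original vertices. Let $d$ be the shortest-path distance and $B(t,R)=\{v\in V: d(t,v)\le R\}$. By construction,

$$\text{for } U\subseteq V_0 \text{ and } R\in\mathcal R,\text{ no edge }\{i,j\}\text{ has } d(U,i)<R<d(U,j).\tag{2}$$

A *terminal* of scenario $k$ is a vertex with $r^k_v\ge1$. Its *level* is the largest power of two not exceeding $r^k_v$. The letter $q$ always denotes a power of two between $1$ and $r_{\max}$.

### 2.3 Strands and shortcuts

A *strand* $P$ has a positive *mass*, a *source* in $V_0$, and two walks. The *lead* starts at the source, and the *body* starts where the lead ends. The *span* of $P$ is the distance between the two ends of its body.

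Each edge traversal of a strand is either *guided* or *extra*. Guided traversals occupy capacity of a given fractional solution, whereas extra traversals are paid for separately. All traversals of a lead are extra.

To *shortcut* $P$ between two positions of its body is to replace the part between them by a shortest path of extra traversals. The cost of the shortcut is the mass of $P$ times the length of this path.

A strand *touches* a set $M\subseteq V$ if it has a guided traversal with both ends in $M$. To *clear $P$ from $M$* is to shortcut it from the beginning of the first such traversal to the end of the last one. Afterwards $P$ does not touch $M$. The new path has length at most $\operatorname{diam}(M)$, measured in $d$.

Shortcuts do not change the span. In both of our algorithms, extra traversals enter bodies only through shortcuts. Since a body is at least as long as its span, we always have

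$$\text{total span}\ \le\ \text{length of the guided traversals}\ +\ \text{cost of all shortcuts made so far},\tag{3}$$

where every strand is counted with its mass.

## 3 Decomposition

Put $\varepsilon=1/48$. For a vector $u\ge0$ and $t\in V_0$, let $\rho_q(t)$ be the smallest $R\in\mathcal R$ such that $B(t,R)$ is $\varepsilon q$-connected in $u$. The next lemma separates the scenarios: they interact only through $u$ and these radii.

**Lemma 2.** *One can compute in polynomial time a vector $u\ge0$ and, for every $k\in\mathcal K$, a vector $g^k\ge0$ and a set $A^k$ of pairs $(t,q)$, called anchors, with the following properties.*

*(i)* $\ c(u)\le11z^*$, $\ \ \sum_kw_kc(g^k)\le43z^*$, *and* $\ \sum_kw_k\sum_{(t,q)\in A^k}q\rho_q(t)\le200z^*$.

*(ii) Let $a\ge0$ be such that $t$ is $q$-connected in $a$ for every $(t,q)\in A^k$. Then every terminal of scenario $k$ of level $q$ is $\varepsilon q$-connected in $a+g^k$.*

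### 3.1 Clusters

Fix a scenario and a level, and let $U$ be the set of terminals of this scenario and level. For $R\in\mathcal R$ with $R\ge\eta$, link two terminals of $U$ if their distance is at most $2R$. Each resulting component $U_S$ defines a *cluster* $S=\bigcup_{t\in U_S}B(t,R)$ of *radius* $R$.

Clusters of the same radius are disjoint. The *children* of $S$ are the clusters of radius $R/2$ whose terminals belong to $U_S$. A cluster of radius $\eta$ has one terminal and no children. The cluster of largest radius is $V$.

Let $D(S)$ be the sum of the radii of $S$ and all its descendants. The children of $S$ can be connected by paths between terminals, with fewer paths than children and each of length at most $2R=4(R/2)$. By induction, $U_S$ can be connected by paths of total length at most $4(D(S)-R)$. Hence

$$\operatorname{diam}(S)\le4D(S).\tag{4}$$

### 3.2 Decomposition algorithm

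In this section every strand is *owned* by a scenario $k$. Its *weighted mass* is $w_k$ times its mass. Its guided traversals are of two kinds: $x$-traversals, which use the capacity $x$, and $y$-traversals, which use $y^k$.

We maintain
$$u=2x+\sum\nolimits_kw_ky^k+f,$$
where initially $f=0$. Whenever an extra traversal of an edge $e$ is created, $f_e$ increases by the weighted mass of its strand. Thus $u$ never decreases. A strand may be *divided* into two identical strands that share its mass. This does not change $f$.

We process the levels $q$ in decreasing order and, within a level, the scenarios $k$ in any order. Initially all terminals are *unfinished*. For the current pair $(q,k)$, with terminal set $U$, we repeat the following iteration until all of $U$ is finished.

**Step 1: Selection.** Choose a cluster $Z$ of minimum radius that contains an unfinished terminal of $U$ and satisfies at least one of the following conditions:

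(a) $Z$ contains a finished terminal of $U$;

(b) $Z$ is $\varepsilon q$-connected in $u$;

(c) the strands of $k$ that touch $Z$ have total mass at least $\varepsilon q$.

Such a cluster exists, because $V$ satisfies (b). A child of $Z$ is *open* if it contains an unfinished terminal of $U$. By minimality, an open child $M$ violates all three conditions. Fix a set $T_M$ with $M\subseteq T_M\subseteq V\setminus\{v_r\}$ and $u(\delta(T_M))<\varepsilon q$.

**Step 2: Connection.** In case (a), choose paths that connect every unfinished terminal of $U_Z$ to a finished one. Otherwise, choose paths that connect all of $U_Z$. Add $q$ copies of these paths to $g^k$. By Section 3.1, their total length can be taken to be at most $4\sum_MD(M)$, summed over the open children.

If (a) fails, pick $t\in U_Z$ and do one of the following.

- If (b) holds, add $(t,q)$ to $A^k$.
- Otherwise (c) holds. Select strands of $k$ that touch $Z$ and have total mass exactly $\varepsilon q$, dividing one strand if necessary. Cut the body of each at a vertex $p\in Z$. The first part keeps the old source and lead. The second part becomes a strand with source $t$, whose lead is a shortest $t$–$p$ path.

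**Step 3: Clearing.** For each open child $M$, clear all strands of $k$ from $M$.

Let $I_M$ be the set of scenarios other than $k$ that have a terminal of level at least $q$ in $T_M$. Call a strand *foreign* if it touches $M$ and its owner is not in $I_M\cup\{k\}$. Clear a $w_k$-fraction of the foreign strands from $M$. This means that the cleared part accounts for exactly a $w_k$-fraction of

- their total weighted mass, and
- the weighted mass of their $x$-traversals on each edge inside $M$.

Taking the fraction $w_k$ of every foreign strand satisfies these linear equations. We use a basic solution instead, so that at most $|E|+1$ strands are divided.

**Step 4: New strands.** Consider every cluster $S$ that is an open child of $Z$ or a descendant of one, and let $R$ be its radius. Send a flow of value $q$ from a terminal in $U_S$ to $v_r$, in the graph with two copies of each edge $e$ of capacities $x_e$ and $y^k_e$. Decompose the flow into simple paths.

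Since $v_r\notin S$, property (2) shows that each path has a first vertex at distance $R$ from $U_S$. Before it, the path has a last vertex at distance $R/2$ from $U_S$. The part between these two vertices becomes the fully guided body of a new strand of $k$, whose mass is the flow on the path. Its source is the terminal of $U_S$ nearest to the start of the body, and its lead is a shortest path, of length $R/2$.

Finally, declare all terminals of $U_Z$ finished.

After the last iteration, add to $g^k$ the lead and the body of every strand of $k$, multiplied by its mass.

There are at most $Kn$ iterations, and each adds polynomially many strands. Written in terms of weighted masses, the system in Step 3 has a $0/1$ matrix. The encoding length of the masses therefore grows by a polynomial additive amount per iteration, and the algorithm runs in polynomial time.

### 3.3 Analysis

**Lemma 3.** *At the start and end of every iteration, the following hold for each edge $e$.*

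*(I1) For each scenario $k$, the $x$-traversals of $e$ by its strands have mass at most $x_e$, and its $y$-traversals of $e$ have mass at most $y^k_e$.*

*(I2) All $x$-traversals of $e$ together have weighted mass at most $2x_e$.*

*Consequently, all traversals of $e$ together have weighted mass at most $u_e$. Moreover, the shortcuts made for an open child $M$ in Step 3 have weighted cost at most $w_kqD(M)/4$.*

*Proof.* We argue by induction over the iterations. The bound by $u_e$ follows from (I1), (I2) and the definition of $f$. Only Step 4 creates guided traversals, and it does so only inside open children. Fix an open child $M$.

Different clusters in Step 4 use different edges. This is clear for disjoint clusters. If $S'$ is a proper descendant of a cluster $S$ of radius $R$, then all of $S'$ lies within distance $R/2$ of $U_S$, while every edge used for $S$ has an end farther away. The new strands therefore respect the capacities $x$ and $y^k$. The old strands of $k$ have been cleared from $M$, so (I1) is preserved.

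By (1), each scenario $k'\in I_M$ satisfies $y^{k'}(\delta(T_M))\ge q-x(\delta(T_M))\ge(1-\varepsilon)q$. Since $u(\delta(T_M))<\varepsilon q$ at the time of Step 1, we get
$$\sum_{k'\in I_M}w_{k'}\le\frac{\varepsilon}{1-\varepsilon}\le1 .$$

Let $e$ be an edge inside $M$. Just before the clearing for $M$, let $\ell_I$ be the weighted mass of the $x$-traversals of $e$ owned by $I_M$, and let $\ell_F$ be that of the foreign strands. Then $\ell_I\le x_e$ by (I1), and $\ell_I+\ell_F\le2x_e$ by (I2). After Step 4, the weighted mass of the $x$-traversals of $e$ is at most
$$\ell_I+(1-w_k)\ell_F+w_kx_e=(1-w_k)(\ell_I+\ell_F)+w_k(\ell_I+x_e)\le2x_e .$$
This proves (I2).

It remains to bound the shortcuts. In Step 1, the strands of $k$ touching $M$ had mass less than $\varepsilon q$. Step 2 cuts each strand at most once, so this mass stays below $2\varepsilon q$.

The source of any existing strand is a terminal of its owner, of level at least $q$. The source of a foreign strand therefore lies outside $T_M$, and the strand crosses $\delta(T_M)$. Applying the bound by $u$ at the time of Step 1, the foreign strands have weighted mass less than $\varepsilon q$.

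Altogether, we clear weighted mass at most $3\varepsilon w_kq$ from $M$. By (4), the weighted cost is at most $12\varepsilon w_kqD(M)=w_kqD(M)/4$. □

**Lemma 4.** *The output satisfies Lemma 2(i).*

*Proof.* Let $\Lambda$ be the sum of $w_kqD(M)$ over all iterations and all their open children $M$.

In Step 4, a cluster of radius $R$ receives strands of total mass $q$, each of span at least $R/2$. Shortcutting and dividing preserve the total span. Cutting a strand cannot decrease it, by the triangle inequality. Hence the final weighted span is at least $\Lambda/2$.

By Lemma 3, the guided traversals have weighted length at most $2c(x)+\sum_kw_kc(y^k)\le2z^*$, and the shortcuts have weighted cost at most $\Lambda/4$. Inequality (3), applied to weighted masses, gives $\Lambda/2\le2z^*+\Lambda/4$. Thus
$$\Lambda\le8z^*.$$

Now consider the iterations in which (a) fails. In these, all children of $Z$ are open. So $D(Z)\le3\sum_MD(M)$ if $Z$ has children, and $D(Z)=\eta$ otherwise. Summing over these iterations,
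$$\sum w_kqD(Z)\le3\Lambda+Knr_{\max}\eta\le25z^*.$$

If an anchor $(t,q)$ is created for $Z$, then $Z$ remains $\varepsilon q$-connected in the final vector $u$. By (4), $\rho_q(t)\le8D(Z)$. This gives the bound $200z^*$ for the anchors.

The weighted cost of the leads is at most $4\varepsilon\cdot25z^*$ for Step 2 and $\Lambda/2$ for Step 4. Adding the shortcuts gives $c(f)\le9z^*$, and hence $c(u)\le11z^*$.

Finally, the paths of Step 2 contribute at most $4\Lambda\le32z^*$ to $\sum_kw_kc(g^k)$. The strands contribute at most $c(u)$. □

**Lemma 5.** *The output satisfies Lemma 2(ii).*

*Proof.* We use induction over the iterations of scenario $k$. Suppose that a set $W\not\ni v_r$ with $(a+g^k)(\delta(W))<\varepsilon q$ contains a terminal that is finished in an iteration at level $q$.

Terminals of $k$ finished earlier have level at least $q$. By induction, none of them lies in $W$. Also, no path of Step 2 crosses $\delta(W)$, because each is bought $q$ times. In case (a), this is already a contradiction.

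Otherwise $W$ contains the terminal $t$ of Step 2. If $(t,q)$ is an anchor, this contradicts the assumption on $a$.

In the remaining case, take a strand that was cut in Step 2. Follow its lead and the first part of its body to $p$, and then follow the new lead backwards to $t$. This walk starts at a terminal finished earlier, so it crosses $\delta(W)$. These walks have total mass $\varepsilon q$ and share no traversal.

Later operations never alter a lead. They only divide a strand, cut a body into two parts that are both kept, or replace a body by a walk with the same ends. Thus $g^k$ still contains walks of total mass $\varepsilon q$ from outside $W$ to $t$. This is a contradiction. □

Lemmas 4 and 5 prove Lemma 2.

## 4 Rounding the first stage

We now construct one integral network that comes close to every ball that is well connected in $u$, at all levels simultaneously.

**Lemma 6.** *Given $u\ge0$, a randomized polynomial-time algorithm computes an integral vector $F\ge0$ and vectors $h_{t,q}\ge0$, for all $t\in V_0$ and all levels $q$, such that $\mathbb E[c(F)]\le17000\,c(u)$. In every outcome, $t$ is $q$-connected in $F+h_{t,q}$ and $c(h_{t,q})\le1028\,q\rho_q(t)$.*

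Put $\bar u=u/\varepsilon$, so that $B(t,\rho_q(t))$ is $q$-connected in $\bar u$. Call $t$ *far* at level $q$ if $d(t,v_r)>2\rho_q(t)$.

For each level, scan the far vertices of $V_0$ by increasing $\rho_q$. Put $t$ into the set $N_q$ if $B(t,2\rho_q(t))$ is disjoint from the corresponding balls of the vertices already chosen. Every far vertex $t$ then has some $t'\in N_q$ with
$$d(t,t')\le4\rho_q(t)\quad\text{and}\quad\rho_q(t')\le\rho_q(t).\tag{5}$$

In each of the disjoint balls, a flow of value $q$ travels a distance of at least $\rho_q(t)$. Therefore
$$\sum_{t\in N_q}q\rho_q(t)\le c(\bar u).\tag{6}$$

### 4.1 Loops and safe marks

We start a new collection of strands, without owners, whose guided traversals use the capacity $\bar u$.

In Section 3, we could cut a strand wherever a terminal attached to it. Here the attachments are bought only in the second stage, so a later shortcut might remove the part of a strand on which a vertex relies. We prevent this by allowing only certain attachment points.

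Some positions on a body are *marks*. On a newly created, fully guided body, all positions are marks. A shortcut is always made between two marks. It deletes the marks strictly between them and creates no new ones. Thus both ends of the body, and both ends of every guided traversal, are marks.

We order the marks along the body and identify them with their vertices when measuring distances. For marks $a<b$, let
$$\operatorname{size}(a,b)=\max\{d(a,j):\ j\text{ is a mark with }a\le j\le b\}.$$
The pair $(a,b)$ is a *loop* if $\operatorname{size}(a,b)>16\,d(a,b)$. A mark $i$ is *$R$-safe* if every loop $(a,b)$ with $a<i<b$ has size at most $R$.

Since marks only disappear, a current loop of a strand was also a loop of that strand at all earlier times, with at least the same size.

### 4.2 Rounding algorithm

We process the levels in decreasing order. For each $t\in N_q$, with $\rho=\rho_q(t)$, we perform the following steps.

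**Step 1: Search.** Let $R$ be the smallest radius in $\mathcal R$ for which one of the following holds:

- $v_r\in B(t,R)$;
- the strands that have an $R$-safe mark in $B(t,R)$ have total mass at least $q/16$.

If $R\le512\rho$, the pair $(t,q)$ is *served*. Unless $v_r\in B(t,R)$, record one such mark on each of these strands as a *contact* of $(t,q)$, of *radius* $R$. Then continue with the next vertex.

Otherwise $R\ge1024\rho$, and the pair $(t,q)$ becomes a *hub*. Put $\Delta=R/512\ge2\rho$ and $M=B(t,\Delta)$. By the minimality of $R$, we have $v_r\notin M$.

**Step 2: Loop removal.** Consider each existing strand $P$ that touches $M$ but has no $(R/2)$-safe mark in $M$. Choose a mark $i$ of $P$ in $M$, and a loop $(a,b)$ with $a<i<b$ and size $s>R/2$. By the triangle inequality, some mark $j$ with $a\le j\le b$ has $d(i,j)\ge s/2$.

Create a strand with the mass of $P$, with source $t$, and with a shortest $t$–$i$ path as its lead. Its body is the part of $P$ from $i$ to $j$, with the same marks and the same guided traversals. Then shortcut $P$ between $a$ and $b$.

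**Step 3: Clearing.** Clear from $M$ all strands that touch it, including those created in Step 2.

**Step 4: New strands.** Decompose a flow of value $q$ in $\bar u$ from $B(t,\rho)$ to $v_r$ into simple paths. Truncate each path at its first vertex at distance $\Delta$ from $t$. It becomes the fully guided body of a strand whose mass is the flow on the path. The source is $t$, and the lead is a shortest path, of length at most $\rho$.

The number of strands stays polynomial. Step 4 creates polynomially many marks in total, and each loop removal reduces the number of marks that are not ends of a body.

**Lemma 7.** *At the end, the leads and bodies of all strands, multiplied by their masses, cost at most $\frac83c(\bar u)$. Moreover, the sum of $q\rho_q(t)$ over all hubs is at most $\frac43c(\bar u)$.*

*Proof.* Step 2 only moves or deletes guided traversals, and Step 3 frees all of $M$ for Step 4. Hence the guided traversals of each edge $e$ always have mass at most $\bar u_e$.

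Let $\Psi$ be the final total span. We show that the shortcuts cost at most $\Psi/4$.

Per unit of mass, a loop removal creates span at least $s/2$. Its shortcut has length less than $s/16$. Clearing the two resulting strands in Step 3 costs at most $4\Delta<s/64$. The sum is less than a quarter of the new span.

Every other strand cleared in Step 3 had an $(R/2)$-safe mark in $M\subseteq B(t,R/2)$. By the minimality of $R$, these strands have mass less than $q/16$. Clearing them costs at most $q\Delta/8$. This is at most a quarter of the span created in Step 4, which is at least $q(\Delta-\rho)\ge q\Delta/2$.

Inequality (3) now gives $\Psi\le c(\bar u)+\Psi/4$, so $\Psi\le\frac43c(\bar u)$. No lead is longer than the span of its strand. The total cost is therefore at most $c(\bar u)+\Psi/4+\Psi\le\frac83c(\bar u)$.

Finally, each hub creates span at least $q\Delta/2\ge q\rho_q(t)$. □

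The *representative* of a contact $i$ is the last current mark of its strand that does not come after $i$.

**Lemma 8.** *Let $i$ be a contact of radius $R'$. At all times after $i$ is recorded, its representative is $R'$-safe and lies within distance $R'$ of $i$.*

*Proof.* If a current loop has the representative strictly inside it, then it also has $i$ strictly inside it. This loop already existed when $i$ was recorded, with at least its present size. Its size is therefore at most $R'$. This proves safety.

We prove the distance bound by induction over the hubs. The representative changes only through a shortcut between marks $a<i<b$, and it then becomes $a$.

Suppose that $(a,b)$ was a loop when $i$ was recorded. At that time $i$ was an $R'$-safe mark, so $d(a,i)\le R'$. This covers every shortcut of Step 2.

Otherwise, the shortcut is made in Step 3 for some hub $(t,q)$, with parameters $R$ and $\Delta$. Then $a,b\in B(t,\Delta)$. Since $(a,b)$ was not a loop when $i$ was recorded,
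$$d(a,i)\le16\,d(a,b)\le32\Delta .$$
It suffices to show that $R'\ge32\Delta$.

Suppose not, and let $i$ be a contact of $(t',q')$. Then $q'\ge q$ and $d(t,t')\le33\Delta+R'$. Consider the representatives of all contacts of $(t',q')$ at the time of Step 1 for $(t,q)$. By induction, they lie within distance $2R'$ of $t'$. Their distance from $t$ is thus at most
$$33\Delta+3R'<129\Delta<R/2 .$$
They are $R'$-safe, and hence $(R/2)$-safe. They lie on distinct strands of total mass at least $q'/16\ge q/16$. This contradicts the minimality of $R$. □

### 4.3 Sampling the strands

*Proof of Lemma 6.* Independently for each final strand of mass $\mu$, buy $\lfloor128\mu\rfloor$ copies of its lead and body. Buy one further copy with probability $128\mu-\lfloor128\mu\rfloor$.

A served pair $(t,q)$ that has contacts *fails* if fewer than $q$ copies of its contact strands are bought in total. The number of copies is a sum of independent $0/1$ variables, with mean at least $8q$. By the Chernoff bound, the pair fails with probability at most $e^{-q}$. By (6), the expected sum of $q\rho_q(t)$ over the failed pairs is at most
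$$\sum\nolimits_qe^{-q}c(\bar u)\le c(\bar u).$$

Next, we make $t$ $q$-connected for every hub or failed pair $(t,q)$. A fractional solution is obtained from $\bar u$ by linking each such $t$ to the starting points of its flow from $B(t,\rho_q(t))$, at a cost of at most $q\rho_q(t)$. Round this solution by Lemma 1, with $X=0$.

Let $F$ be the sum of the rounded solution and the sampled strands. By Lemma 7,
$$\mathbb E[c(F)]\le\Big(128\cdot\tfrac83+2\big(1+\tfrac43+1\big)\Big)c(\bar u)=348\,c(\bar u)\le17000\,c(u).$$

We now define $h_{t,q}$, first for $t\in N_q$.

- For a hub or a failed pair, take $h_{t,q}=0$.
- For a pair served by the root, take $q$ copies of a shortest $t$–$v_r$ path. This costs at most $512q\rho_q(t)$.
- Otherwise, select $q$ bought copies of contact strands, and link $t$ to the representative on each of them. By Lemma 8, this costs at most $1024q\rho_q(t)$.

In the last case, $F+h_{t,q}$ contains $q$ edge-disjoint walks from $t$ to the sources of these strands. The strands existed when $(t,q)$ was processed, so each source belongs to a hub of level at least $q$ and is $q$-connected in $F$. A set $W$ with $t\in W$ and $v_r\notin W$ either contains one of these sources or is crossed by all $q$ walks. Hence $t$ is $q$-connected in $F+h_{t,q}$.

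For a far vertex $t\notin N_q$, take $t'$ as in (5) and add $q$ copies of a shortest $t$–$t'$ path to $h_{t',q}$. The cost is at most $1028q\rho_q(t)$. A vertex that is not far is joined directly to the root, at a cost of at most $2q\rho_q(t)$. □

## 5 Approximation guarantee

*Proof of Theorem 1.* Apply Lemma 2, and then apply Lemma 6 to the resulting vector $u$. For each scenario, put
$$H^k=g^k+\sum_{(t,q)\in A^k}h_{t,q}.$$
By Lemma 2(ii), every terminal of scenario $k$ of level $q$ is $\varepsilon q$-connected in $F+H^k$. Its type is less than $2q$, and $2/\varepsilon=96$. Hence $96F+96H^k$ satisfies scenario $k$ in the subdivided graph. Moreover,
$$\mathbb E[c(F)]\le187000\,z^*,\qquad\sum\nolimits_kw_kc(H^k)\le(43+1028\cdot200)\,z^*\le206000\,z^*.$$

To return to the original graph, choose one part of each original edge $e$ at random, with probability proportional to its length. Let $X_e$ and $Y^k_e$ be the values of $96F$ and $96H^k$ on the chosen part. We use the same choice for all scenarios.

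The vector $X$ is integral, and the expected costs of $X$ and $Y^k$ equal those of $96F$ and $96H^k$. Every cut of the original graph extends to a cut of the subdivided graph that consists exactly of the chosen parts of its edges. Therefore $X+Y^k$ satisfies (1).

Buy $X$ in the first stage. In scenario $k$, buy the integral vector that Lemma 1 produces from $Y^k$. This solution is always feasible, and its expected cost is at most
$$96\,(187000+2\cdot206000)\,z^*<10^8z^*.\qquad\square$$

In the single-sink rent-or-buy problem, each customer $v$ needs $r_v$ edge-disjoint paths to the root. A copy of $e$ can be rented for one customer at cost $c_e$, or bought for all customers at cost $\beta c_e$. Dividing the objective by $\beta$ gives one scenario per customer, with weight $w_k=1/\beta$. Theorem 1 therefore yields the following.

**Corollary 1.** *Single-sink rent-or-buy survivable network design with parallel edges and arbitrary requirements $r_v$ has a randomized polynomial-time constant-factor approximation algorithm.*

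# References

[1] A. Agrawal, P. Klein, and R. Ravi. When trees collide: An approximation algorithm for the generalized Steiner problem on networks. *SIAM Journal on Computing*, 24(3):440–456, 1995.

[2] H. Chernoff. A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations. *Annals of Mathematical Statistics*, 23(4):493–507, 1952.

[3] S. Dehghani, S. Ehsani, M. Hajiaghayi, V. Liaghat, and S. Seddighin. Greedy algorithms for online survivable network design. In *ICALP*, article 152, 2018.

[4] M. X. Goemans and D. J. Bertsimas. Survivable networks, linear programming relaxations and the parsimonious property. *Mathematical Programming*, 60:145–166, 1993.

[5] M. X. Goemans, A. V. Goldberg, S. Plotkin, D. B. Shmoys, É. Tardos, and D. P. Williamson. Improved approximation algorithms for network design problems. In *SODA*, pages 223–232, 1994.

[6] M. X. Goemans and D. P. Williamson. A general approximation technique for constrained forest problems. *SIAM Journal on Computing*, 24(2):296–317, 1995.

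[7] M. Grötschel, C. L. Monma, and M. Stoer. Design of survivable networks. In *Network Models*, pages 617–672. Elsevier, 1995.

[8] A. Gupta, M. Hajiaghayi, and A. Kumar. Stochastic Steiner tree with non-uniform inflation. In *APPROX*, pages 134–148, 2007.

[9] A. Gupta, R. Krishnaswamy, and R. Ravi. Online and stochastic survivable network design. In *STOC*, pages 685–694, 2009.

[10] A. Gupta and A. Kumar. A constant-factor approximation for stochastic Steiner forest. In *STOC*, pages 659–668, 2009.

[11] A. Gupta, M. Pál, R. Ravi, and A. Sinha. Boosted sampling: Approximation algorithms for stochastic optimization. In *STOC*, pages 417–426, 2004.

[12] A. Gupta, R. Ravi, and A. Sinha. LP rounding approximation algorithms for stochastic network design. *Mathematics of Operations Research*, 32(2):345–364, 2007.

[13] M. Hajiaghayi and S. Seddighin. Online survivable network design with arbitrarily small connectivity loss. arXiv:2611.16521, 2026.

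[14] K. Jain. A factor 2 approximation algorithm for the generalized Steiner network problem. *Combinatorica*, 21(1):39–60, 2001.

[15] I. Ljubić, P. Mutzel, and B. Zey. Stochastic survivable network design problems. *Electronic Notes in Discrete Mathematics*, 41:245–252, 2013.

[16] D. B. Shmoys, É. Tardos, and K. Aardal. Approximation algorithms for facility location problems. In *STOC*, pages 265–274, 1997.
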